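# The span property of SGD and the limits it imposes: statistical-query lower bounds without added noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical query (SQ) lower bounds are the standard explanation for failures of stochastic gradient descent (SGD), although SGD is not an SQ algorithm. Existing analyses bridge this gap by adding noise to the gradients, restricting the model and the step size, or assuming a regularity condition along the trajectory. We remove these conditions for Gaussian multi-index models and networks whose first layer is fully connected and narrower than the input. The other layers, the loss and the step sizes are arbitrary, and arithmetic is exact.

In dimension $d$, online SGD with first-layer width at most $0.99d$ needs $e^{\Omega(d)}$ examples to learn a noiseless periodic neuron, a problem that is solvable in polynomial time. Up to width $0.49d$, the same holds for every batch size and with momentum. For a target with generative exponent $k\ge2$, SGD needs $\Omega(d^{k/2})$ examples up to a width of order $\sqrt d/\log d$, which matches the SQ prediction. The proofs use the fact that an update writes signal and sampling noise into the first layer with the same coefficients.

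## 1 Introduction

Networks trained by SGD find low-dimensional structure in many tasks, yet they fail on some very simple ones. A standard example is the periodic neuron $y=\cos(\sqrt d\,u^Tx)$, with Gaussian input $x\in\mathbb R^d$ and an unknown unit vector $u$ [18]. Neither information theory nor computational complexity explains this failure, because lattice reduction recovers $u$, up to sign, from $d+1$ noiseless examples in polynomial time [20].

The usual explanation is that such targets are hard in the SQ model [14, 10, 9]. However, SQ bounds transfer to gradient methods only when the gradients are rounded or perturbed strongly enough to hide individual examples [2, 3]. With fine precision, SGD on a suitably designed network can simulate any efficient learner [2, 3].

A second approach studies the SGD iterates directly. It gives sharp results for a single neuron with small steps [6]. Barzilai and Shamir [5] extended it to standard SGD on general networks, under a condition on the gradients met during training. This leaves a basic question: *does unmodified SGD obey the SQ lower bounds when nothing is assumed about its trajectory?*

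We answer yes for Gaussian inputs and first layers narrower than the input. Section 3.3 shows that a theorem which allows arbitrary later layers needs restrictions of both kinds.

**Setup.** Let $\mathrm{St}(d,r)$ be the set of $d\times r$ matrices with orthonormal columns. A multi-index model has a hidden frame $U\in\mathrm{St}(d,r)$. The input is $x\sim\gamma=\mathcal N(0,I_d)$. The label $y$ lies in a standard Borel space and is drawn from a fixed conditional law given $z=U^Tx$. It may be noiseless. We write $P_U$ for the law of $(x,y)$ and $P_0$ for the product of its marginals.

With $h_\alpha$ the orthonormal Hermite polynomials on $\mathbb R^r$, define
$$\lambda_j^2=\sum_{|\alpha|=j}\mathbb E\big(\mathbb E[h_\alpha(z)\mid y]\big)^2,\qquad \psi(s)=\sum_{j\ge1}\lambda_j^2s^j .$$
The *generative exponent* is the first $j\ge1$ with $\lambda_j\neq0$ [9, 7]. Since $\lambda_j^2\le\binom{r+j-1}{j}$,
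$$1+\psi(s)\le(1-s)^{-r}.\tag{1}$$

The network is $f(Wx;\vartheta)$. Here $W\in\mathbb R^{w\times d}$ is the first layer, and $\vartheta$ holds all other parameters, including biases. Training uses a stream of independent examples $(x_t,y_t)\sim P_U$.

**Notations.** We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a finite measure $\mu$ and a probability measure $\pi$, let $\|\mu\|_\pi^2=\int(d\mu/d\pi)^2d\pi$, with value $\infty$ if there is no density. By Jensen's inequality, applying one Markov kernel to both measures cannot increase this quantity.

**Contributions.**

- We show that SGD is a *span method*. Such a method behaves as if the target were randomly rotated after every example, outside a subspace that contains the stored weights (Section 2).
- We prove that span methods obey the pairwise-correlation SQ bound (Theorem 3.1). This gives exponential lower bounds for periodic neurons and products of signs (Corollary 3.2).
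- We prove a lower bound of order $\min\{d^{k/2},\,d\,(d/(w\log d))^{k-2}\}$ for generative exponent $k$ (Theorem 3.3). It extends to targets whose directions are learned in stages (Corollary 3.5).

### 1.1 Related work

**Perturbed gradients.** The bounds of [18, 3, 2] require inexact gradients. Abbe and Boix-Adserà [1] use equivariance to bound noisy gradient descent, and their extension to SGD rests on a cryptographic assumption. We also use equivariance, but our only noise comes from sampling.

**Direct analyses of SGD.** The closest work is [5]. It treats networks of the same form and tracks the overlap between the first layer and the target. The view that sampling noise swamps the drift of this overlap is due to [6, 5]. The guarantees in [5] assume that a gradient condition number, which compares the worst-case and typical sizes of the gradient, stays bounded during training. We need no such assumption, and we allow unbounded gradients. For particular losses, [6, 5] obtain larger polynomial bounds in terms of the information exponent. Those bounds fail for other losses or when batches are reused [8, 15], and ours cover both cases.

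**Memory lower bounds.** Memory–sample tradeoffs [16, 11] limit the number of bits in the whole learner. Our learners hold exact real numbers, and the later layers may have any number of parameters.

**Techniques.** Stopped second-moment recursions appear in query lower bounds for PCA [19]. Restricting a second moment to pairs with small overlap is the idea of the Franz–Parisi criterion [4]. In our setting, the structure of the algorithm enforces this restriction. The proof of Theorem 3.3 pays for adaptivity with relative entropy, as in [17]. The role of the input norm in reaching the rate $d^{k/2}$ is explained in [13].

## 2 The span property of SGD

For any loss, the gradient with respect to $W$ on one example is $c\,x^T$, where $c$ depends only on $(Wx,y,\vartheta)$. The useful part of $x$ and its useless part are multiplied by the same vector $c$. The next definition keeps only this structure.

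**Definition 2.1.** A *span method with $m$ rows* is a process $Z_t\in\mathbb R^{m\times d}$ of the form
$$Z_{t+1}=M_tZ_t+c_tx_t^T.\tag{2}$$
Here $M_t\in\mathbb R^{m\times m}$ and $c_t\in\mathbb R^m$ are arbitrary measurable functions of a seed $\omega$ and of
$$\big(Z_iZ_i^T,\ Z_ix_i,\ |x_i|,\ y_i\big)_{i\le t}.\tag{3}$$
The pair $(\omega,Z_0)$ is independent of $U$ and of the data.

We can always increase $m$ by adding zero rows.

**Proposition 2.2.** For any $f$, any loss and any step sizes, SGD on $f(Wx;\vartheta)$ is a span method whose rows include those of $W$. One can take:

1. $m=w$ for batch size one;
2. $m=2w$ for any batch size, with heavy-ball momentum and weight decay;
3. $m=2w+B$ if, in addition, each batch of size $B$ is used for any number of consecutive steps.

*Proof.* Put the initial $\vartheta$ in the seed. By induction, the current $\vartheta$ is a function of the seed and of (3). This proves the first claim.

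For the second, stack $W$ and a buffer $G$. Each example adds $c\,x^T/B$ to $G$. At the end of a batch, $W$ and $G$ are replaced by linear combinations of themselves.

For the third, also store the batch as $B$ further rows. All steps on that batch can be computed from the labels and the Gram matrix of the rows, and they only form linear combinations of rows. ∎

The proof allows adaptive step sizes based on (3), and any measurable update of $\vartheta$ based on (3), such as Adam on the later layers.

Let $\Pi_t$ be the projection onto the row space of $Z_t$. We measure progress by the overlap
$$\mathrm{ov}_t=\|\Pi_tU\|^2 .$$

**Random and fixed targets.** We take $U$ uniform on $\mathrm{St}(d,r)$ and allow any initialization. For an orthogonal $O$, replacing $(Z_0,x_t,U)$ by $(Z_0O^T,Ox_t,OU)$ leaves every overlap unchanged. So if $Z_0$ is independent of $\omega$ and its law is rotation invariant, as with Gaussian initialization, *all our results hold for every fixed $U$*.

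A small overlap rules out prediction, whatever the later layers compute.

**Lemma 2.3.** If $y$ is real and square integrable, then every measurable $F$ satisfies, on a fresh example,
$$\mathbb E\big(y-F(Z_tx)\big)^2\ge\big(1-\psi(\mathrm{ov}_t)\big)\mathrm{Var}(y).$$

Lemmas 2.3, 2.5 and 2.6 are proved in Appendix A.

### 2.1 What does a span method forget?

From now on $m<d$ and $d'=d-m$. We condition on $(\omega,Z_0)$ and treat it as fixed. For a frame $V\in\mathrm{St}(d,m)$, decompose an input as
$$x=Vg+\rho\hat x,\qquad g=V^Tx,\qquad \rho=|x-Vg|.$$
Call $o=(g,\rho,y)$ the *observation*, and put $b=U^T\hat x\in\mathbb R^r$.

**Lemma 2.4.** There are frames $V_t\in\mathrm{St}(d,m)$, with $V_0$ fixed, whose column spaces contain the rows of $Z_t$. They satisfy $V_{t+1}=[V_t,\hat x_t]R_t$, where $R_t\in\mathrm{St}(m+1,m)$ is a function of $o_0,\dots,o_t$. Hence $A_t=V_t^TU$ obeys
$$A_{t+1}=R_t^T\begin{pmatrix}A_t\\ b_t^T\end{pmatrix},\qquad \mathrm{ov}_t\le\|A_t\|^2.\tag{4}$$
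Given $U$ and the past, the law of $(o_t,b_t)$ depends only on $A_t$. We denote it by $\mathsf K_{A_t}$.

*Proof.* Suppose $Z_t=C_tV_t^T$, where $C_t$ is a function of the earlier observations. Then
$$Z_tZ_t^T=C_tC_t^T,\qquad Z_tx_t=C_tg_t,\qquad |x_t|^2=|g_t|^2+\rho_t^2.$$
So $M_t$ and $c_t$ are functions of $o_0,\dots,o_t$, and
$$Z_{t+1}=[\,M_tC_t+c_tg_t^T,\ \rho_tc_t\,]\,[V_t,\hat x_t]^T .$$
The first factor has $m$ rows. Gram–Schmidt writes it measurably as $C_{t+1}R_t^T$, which completes the induction.

Two pairs $(V,U)$ with the same $V^TU$ have the same Gram matrix, so they differ by an orthogonal map. The last claim follows from the rotation invariance of $\gamma$. ∎

Step sizes and gradient magnitudes enter (4) only through the choice of the isometry $R_t$. This is why we need no assumption on them.

**The re-randomized process.** Let $V_\circ$ consist of the first $m$ columns of $I_d$. Let $\mathcal G\cong O(d')$ be the group of orthogonal matrices that fix $V_\circ$. Draw $U_0$ uniformly, and repeat the following steps.

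1. Draw $(x_t,y_t)\sim P_{U_t}$, and compute $o_t$ and $\hat x_t$ with the frame $V_\circ$.
2. As a function of the examples so far, choose an orthogonal $O_t$ with $O_t^TV_\circ=[V_\circ,\hat x_t]R_t$.
3. Set $U_{t+1}=\Gamma_tO_tU_t$, where $\Gamma_t$ is an independent uniform element of $\mathcal G$.

The matrices $V_\circ^TU_t$ satisfy the recursion in (4), with the same initial law and the same kernel $\mathsf K$. They therefore have the same joint law as $(A_t)$. Thus we may assume that the target is scrambled outside the stored subspace after every example.

### 2.2 Scrambled targets are weakly correlated

**Lemma 2.5.** Suppose $d'\ge8r$. Let $U,U'\in\mathrm{St}(d,r)$, and suppose that $A=V_\circ^TU$ and $A'=V_\circ^TU'$ satisfy $\|A\|^2,\|A'\|^2\le a<1$. For a uniform $\Gamma\in\mathcal G$,
$$Q:=U^T\Gamma U'=A^TA'+SHS'.$$
Here $S=(I-A^TA)^{1/2}$, $S'=(I-A'^TA')^{1/2}$, and $H$ is distributed as an $r\times r$ corner of a uniform matrix in $O(d')$. Moreover,
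$$\|Q\|\le a+(1-a)\|H\|,\qquad \mathbb E\,(1-\|H\|^2)^{-d'/240}\le4e^r .$$

The next lemma is the usual pairwise-correlation bound, with an additional Gaussian observation.

**Lemma 2.6.** Let $\nu$ be a finite measure on $\mathrm{St}(d,r)$, let $\theta\ge0$, and let $v\in\mathbb R^r$ be a unit vector. Put $\gamma_U=\mathcal N(\sqrt\theta\,Uv,I_d)$. Then
$$\Big\|\int\gamma_U\,d\nu\Big\|_\gamma^2=\iint e^{\theta v^TU^TU'v}\,d\nu\,d\nu$$
and
$$\Big\|\int P_U\otimes\gamma_U\,d\nu\Big\|^2_{P_0\otimes\gamma}\le\iint e^{\theta v^TU^TU'v}\big(1+\psi(\|U^TU'\|)\big)\,d\nu\,d\nu .$$

## 3 The lower bounds

### 3.1 Span methods obey the SQ bound

The SQ argument [10, 9] takes $e^{\Omega(s^2d)}$ frames with pairwise $\|U^TU'\|\le s$. Roughly, it concludes that a learner needs either that many queries or the accuracy of $1/\psi(s)$ examples. We prove the same alternative for span methods, with $s^2d=m$. The constants are not optimized.

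**Theorem 3.1.** Consider a span method with $1\le m<d$ rows. Put
$$s=\sqrt{m/d},\qquad \varepsilon=1-s,\qquad D=10^{-7}\varepsilon^4m,$$
and assume $r\log(24/\varepsilon)\le D$. If $n\le\min\{D/\psi(s),\,e^D\}$, then
$$\mathbb P\Big(\max_{t\le n}\mathrm{ov}_t>s\Big)\le e^{-D}.$$

*Proof.* We use the re-randomized process and write $A_t=V_\circ^TU_t$. Set
$$a=s^2+\varepsilon s/2,\qquad \tau=\varepsilon s/100,\qquad \theta=\tau d,\qquad T=\min\{t:\|A_t\|^2>a\}.$$
Then $s-a=\varepsilon s/2>0$, so it suffices to bound $\mathbb P(T\le n)$. Since $d'\ge\varepsilon d$, the assumption gives $3r\le D\le10^{-7}d'$.

Fix a unit vector $v\in\mathbb R^r$. We attach to the process a noisy copy of the target, which the learner never sees:
$$\xi_0=\sqrt\theta\,U_0v+\zeta,\qquad \xi_{t+1}=\Gamma_tO_t\xi_t,$$
where $\zeta\sim\gamma$ is independent. Given the whole re-randomized process, $\xi_t$ has law $\gamma_{U_t}$.

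Let $\mathcal D_t=(x_i,y_i)_{i<t}$. Let $\mu_t$ be the law of $(\mathcal D_t,\xi_t)$ restricted to the event $\{T\ge t\}$, without normalization. Our potential is
$$\Phi_t=\|\mu_t\|^2_{P_0^{\otimes t}\otimes\gamma}.$$
We use repeatedly that a coordinate $X$ of a uniform unit vector in $\mathbb R^p$ satisfies $1\le\mathbb Ee^{\lambda X}\le e^{\lambda^2/(2p)}$.

*Step 1: large overlaps between two targets contribute little.* In the setting of Lemma 2.5, we claim
$$\mathbb E\big[e^{\theta v^TQv}\psi(\|Q\|)\big]\le\big(\psi(s)+e^{-D}\big)\,\mathbb E\,e^{\theta v^TQv}.\tag{5}$$
Cancel the constant factor $e^{\theta v^TA^TA'v}$. The remaining exponent is $\theta X$, where $X=(Sv)^TH(S'v)$. This is a spherical coordinate in $\mathbb R^{d'}$ times a number in $[0,1]$. As $\mathbb Ee^{\theta X}\ge1$, it suffices to prove
$$\mathbb E\big[e^{\theta X}\psi(\|Q\|);\ \|Q\|>s\big]\le e^{-D}.$$

Put $J=\varepsilon^2md/d'$, so that $\theta^2/d'=10^{-4}J$. If $\|Q\|>s$, then $\|H\|>(s-a)/(1-a)$. Since $1-a\le d'/d$, this implies $d'\|H\|^2\ge J/4$. Next, (1) and $1-a\ge\varepsilon$ give
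$$\psi(\|Q\|)\le(2/\varepsilon)^r(1-\|H\|^2)^{-r}.$$
Because $2r\le d'/480$, Lemma 2.5 yields
$$\mathbb E\big[(1-\|H\|^2)^{-2r};\ d'\|H\|^2\ge J/4\big]\le4e^r e^{-J/1920}.$$
By Cauchy–Schwarz, the expectation in question is at most
$$2(4/\varepsilon)^r\exp\big(10^{-4}J-J/3840\big)\le e^{D-J/6400}\le e^{-D}.$$
The last step uses $J\ge10^7D$. This proves (5).

*Step 2: the potential grows slowly.* Lemma 2.6 gives $\Phi_0\le e^{\theta^2/(2d)}$. Suppose $\Phi_t<\infty$. Then the law of $\mathcal D_t$ on $\{T\ge t\}$ has a density with respect to $P_0^{\otimes t}$. So the law of $(\mathcal D_t,U_t)$ on this event can be written as $P_0^{\otimes t}(d\mathcal D)\,\nu_{\mathcal D}(dU)$, and
$$\Phi_t=\int\!\!\iint e^{\theta v^TU^TU'v}\,d\nu_{\mathcal D}\,d\nu_{\mathcal D}\,dP_0^{\otimes t}.$$
The measures $\nu_{\mathcal D}$ are $\mathcal G$-invariant. For $t=0$ this holds because $U_0$ is uniform. For $t\ge1$ it holds because $\Gamma_{t-1}$ is independent of $\mathcal D_t$ and $U_0,\dots,U_{t-1}$.

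Passing to $\{T\ge t+1\}$ restricts $\nu_{\mathcal D}$ to $\{\|V_\circ^TU\|^2\le a\}$. The restricted measure is smaller and is still invariant. Apply the second part of Lemma 2.6 to it, replace $U'$ by $\Gamma U'$, and use (5). It follows that the law of $(\mathcal D_{t+1},\xi_t)$ on $\{T\ge t+1\}$ has squared norm at most $(1+\psi(s)+e^{-D})\Phi_t$.

The kernel $\xi\mapsto\Gamma_tO_t\xi$ sends this law to $\mu_{t+1}$ and preserves $P_0^{\otimes(t+1)}\otimes\gamma$. Hence $\Phi_{t+1}\le(1+\psi(s)+e^{-D})\Phi_t$. By the assumption on $n$,
$$\Phi_t\le\exp\big(\tau^2d/2+2D\big)\qquad\text{for all }t\le n.\tag{6}$$

*Step 3: progress would force a large potential.* Let $\beta=\varepsilon^2/400$ and $\Sigma=\tau I+\beta V_\circ V_\circ^T$. Define
$$\phi(\xi)=\mathbb E_{p\sim\mathcal N(0,\Sigma)}\,e^{p^T\xi-|p|^2/2}.$$
Gaussian integration gives
$$\int\phi\,d\gamma_{U_t}=\exp\Big(\tfrac\theta2\big(\tau+\beta|A_tv|^2\big)\Big),\qquad \int\phi^2d\gamma=\det(I-\Sigma^2)^{-1/2}.$$
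We have $-\log(1-u)\le u+u^2$ on $[0,1/2]$. Also $m(\tau+\beta)^4+d\tau^4\le17\cdot10^{-8}\varepsilon^4m\le2D$. Therefore
$$\log\|\phi\|_{L^2(\gamma)}\le\tfrac14\big(d\tau^2+2m\tau\beta+m\beta^2\big)+D/2 .$$

Let $\mathcal E_{t,v}=\{T\ge t,\ |A_tv|^2\ge s^2+\varepsilon s/4\}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E_{t,v})\exp\Big(\tfrac{\tau d}2\big(\tau+\beta s^2+\beta\varepsilon s/4\big)\Big)\le\int\phi\,d\mu_t\le\sqrt{\Phi_t}\,\|\phi\|_{L^2(\gamma)} .$$
Insert (6), and use $s^2d=m$ and $\tau d\,\varepsilon s/4=m\beta$. The terms in $\tau^2d$ and $m\tau\beta$ cancel, leaving
$$\log\mathbb P(\mathcal E_{t,v})\le\tfrac32D-\tfrac14m\beta^2\le-14D .$$

*Step 4: a union bound.* Take an $\varepsilon/8$-net of the unit sphere of $\mathbb R^r$ with at most $(24/\varepsilon)^r\le e^D$ points. If $T=t$, some $v$ in the net satisfies
$$|A_tv|^2\ge(1-\varepsilon/4)a\ge s^2+\varepsilon s/4.$$
Thus $\mathbb P(T\le n)\le(n+1)e^De^{-14D}\le e^{-D}$. ∎

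**Corollary 3.2.** For each $\delta\in(0,1/2]$ there is $c>0$ such that the following holds for all large $d$. Let $q\ge2/\delta$, and let the target be one of:

- a periodic neuron $y=\varphi(\sqrt q\,u^Tx)$, with $\varphi$ bounded, measurable and $2\pi$-periodic;
- a product $y=\prod_{i=1}^q\mathrm{sign}(u_i^Tx)$ over $q\le cd$ orthonormal directions.

Run any span method with $m\le(1-\delta)d$ rows. With probability at least $1-e^{-cd}$, for all $t\le\min\{e^{\delta q/2},e^{cd}\}$, every predictor based on $Z_tx$ has squared error at least
$$\big(1-5e^{-\delta q/2}\big)\mathrm{Var}(y).$$

The proof is in Appendix B. Take $q=d$ in the first example and apply Proposition 2.2. For exponentially many steps, SGD then has only an exponentially small advantage over a constant predictor.

### 3.2 The generative exponent governs the sample complexity

For fixed $r$ and generative exponent $k$, Theorem 3.1 gives a bound of order $m(d/m)^{k/2}$ when $\log d\ll m\le d/2$. A different argument removes the dependence on $m$ until $m$ is nearly $\sqrt d$.

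**Theorem 3.3.** Fix $r\ge1$ and $k\ge2$, and suppose $\lambda_1=\dots=\lambda_{k-1}=0$. There is $C_0=C_0(k,r)$ such that the following holds for $d\ge C_0$. If
$$\max\Big\{\frac1{\sqrt d},\ \frac{C_0m\log d}{d}\Big\}\le a\le\frac1{\log d},$$
then every span method with $m$ rows satisfies
$$\mathbb P\Big(\max_{t\le n}\mathrm{ov}_t>a\Big)\le C_0\Big(\frac{n\,a^{k-2}}d+\frac{\log d}{\sqrt d}\Big).$$

In particular, if $m\le\sqrt d/(C_0\log d)$ and $n=o(d^{k/2})$, the overlap stays at most $d^{-1/2}$ with probability tending to one.

In this subsection and in Appendix C, the constants $C,c>0$ depend only on $(k,r)$. We need a one-step estimate, proved in Appendix C. Let $\mathsf K^0$ be the law of the observation $o$ under $P_0$.

**Lemma 3.4.** In the setting of Theorem 3.3, let $\|A\|^2\le a$ and $(o,b)\sim\mathsf K_A$. Then
$$\mathrm{KL}\big(\mathrm{Law}(o)\,\|\,\mathsf K^0\big)\le Ca^k,\qquad \mathbb E\,\big|\mathbb E[b\mid o]\big|^2\le Ca^{k-1}/d .$$

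*Proof of Theorem 3.3.* We may assume $n\le d\,a^{2-k}\le d^{k/2}$, since the bound is otherwise trivial. Let $T=\min\{t:\|A_t\|^2>a\}$.

The vector $\hat x$ is uniform on the unit sphere of a space of dimension $d'\ge d/2$. So we can choose $\kappa^2=C\log d/d$ such that $\mathsf K_A(|b|>\kappa)\le d^{-k-1}$ for every $A$. Put $\bar b=b\,\mathbf 1\{|b|\le\kappa\}$. Fix a jointly measurable version of the conditional law $\mathsf K_A(db\mid o)$.

For $t<T$, split $b_t$ into noise and drift:
$$\chi_t=\bar b_t-\int\bar b\ \mathsf K_{A_t}(db\mid o_t),\qquad \delta_t=b_t-\chi_t .$$
Set both to zero for $t\ge T$. Then $|\chi_t|\le2\kappa$. Since $|b|\le1$, Lemma 3.4 gives $\mathbb E|\delta_t|^2\le Ca^{k-1}/d$.

Starting from $N_0=0$ and $\Delta_0=A_0$, define
$$N_{t+1}=R_t^T\begin{pmatrix}N_t\\ \chi_t^T\end{pmatrix},\qquad \Delta_{t+1}=R_t^T\begin{pmatrix}\Delta_t\\ \delta_t^T\end{pmatrix}.$$
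By (4), $A_t=N_t+\Delta_t$ for $t\le T$. If $T\le n$, one of these two matrices has norm above $\sqrt a/2$ at time $T$.

*The drift adds in squares.* Each $R_t^T$ is a contraction, so
$$\max_{t\le n}\|\Delta_t\|_F^2\le\|A_0\|_F^2+\sum_{t<n}|\delta_t|^2 .$$
We have $\mathbb E\|A_0\|_F^2=mr/d$. Concentration on the sphere, applied to each column, gives $\mathbb P(\|A_0\|_F^2>a/8)\le Ce^{-cad}$. Markov's inequality for the sum then yields
$$\mathbb P\Big(\max_{t\le n}\|\Delta_t\|>\sqrt a/2\Big)\le Ce^{-c\sqrt d}+Cna^{k-2}/d.\tag{7}$$

*The learner cannot select the noise.* From time $T$ on, replace the observations by independent draws from $\mathsf K^0$ and set $b_t=0$. This changes neither $T$ nor $N_T$. Continue to denote the resulting law by $\mathbb P$.

Define a second law $\mathbb Q$ by drawing *all* observations independently from $\mathsf K^0$. For $t<T$, still draw $b_t$ from $\mathsf K_{A_t}(\cdot\mid o_t)$. Over $n$ steps, the chain rule and Lemma 3.4 give
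$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le Cna^k.$$

Under $\mathbb Q$, the observations can be drawn in advance. Conditionally on all of them, the matrices $R_t$ are fixed and the $\chi_t$ are martingale differences. Let $p\in\mathbb R^m$ and $v\in\mathbb R^r$ be unit vectors. Each $R_i$ is an isometry, so unrolling the recursion gives
$$p^TN_tv=\sum_{i<t}\alpha_i\,\chi_i^Tv,\qquad \sum_{i<t}\alpha_i^2\le1,$$
with fixed coefficients $\alpha_i$. By Azuma's inequality, this sum exceeds $\sqrt a/4$ with probability at most $e^{-a/(128\kappa^2)}$.

Let $\mathcal E=\{\max_{t\le n}\|N_t\|>\sqrt a/2\}$. Taking $1/4$-nets for $p$ and $v$ gives
$$\mathbb Q(\mathcal E)\le n\,9^{m+r}e^{-a/(128\kappa^2)}\le e^{-a/(256\kappa^2)}.$$
The second inequality holds for large $C_0$, because $ad\ge\max\{\sqrt d,\,C_0m\log d\}$ and $\log n\le k\log d$. The data-processing inequality for relative entropy now gives
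$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{C(na^k+1)\log d}{ad}\le C\Big(\frac{na^{k-2}}d+\frac{\log d}{\sqrt d}\Big),$$
where we used $a\log d\le1$. Adding (7) completes the proof. ∎

A multi-index target can have easy directions that help to find the others. The *generative leap exponent* [7] is the largest generative exponent that remains after some directions are revealed. Our bound holds for this exponent as well.

**Corollary 3.5.** Split $U=[U',U'']$ and $z=(z',z'')$, where $U'$ has $r'$ columns. Suppose $\mathbb E[h_\alpha(z'')\mid y,z']=0$ for $1\le|\alpha|<k$. Then Theorem 3.3, with $d-r'$ in place of $d$, holds for $\|\Pi_tU''\|^2$.

*Proof.* Condition on $U'$. Let $\tilde x_t$ and the rows of $\tilde Z_t$ be the projections of $x_t$ and of the rows of $Z_t$ onto the orthogonal complement of $U'$. Treat $(y,z')$ as the label, and put $Z_0U'$ in the seed.

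By induction on (2), both $Z_tU'$ and the quantities (3) are functions of the seed and of the corresponding quantities for $\tilde Z$. So $\tilde Z$ is a span method for the uniform frame $U''$. Finally, the rows of $Z_t$ lie in the span of $U'$ and the rows of $\tilde Z_t$, and $U'$ is orthogonal to $U''$. ∎

**Tightness.** The smoothed online SGD of [8] uses a loss that depends only on $(Wx,|x|,y)$, so it is a span method with one row. It learns single-index targets with information exponent $k$ from $\widetilde O(d^{k/2})$ examples. The exponent $k/2$ is therefore optimal for span methods on the targets in [8] whose information and generative exponents agree. It is also the exponent attained by the polynomial-time algorithms of [9, 7]. We do not know the exact tradeoff for $\sqrt d\ll m\ll d$.

### 3.3 The role of the assumptions

**The width.** If $m=d$ and $Z_t=Z_0$ is invertible, the later layers see the whole input and may run any algorithm. In particular, they can learn the cosine neuron from $d+1$ examples [20]. Corollary 3.2 thus locates the threshold for span methods at $m/d=1$.

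Wider networks are covered when training decouples. Suppose $\sum_jf_j(W_jx;\vartheta_j)$ is trained with the correlation loss and prescribed step sizes. Each block is then a span method, and a union bound applies Theorem 3.1 to as many as $e^{D/2}$ blocks at once.

**The inputs.** For $x\in\{\pm1\}^d$, the inner product with a single generic row determines $x$. With exact arithmetic and arbitrary later layers, no comparable theorem holds on the cube, even for $m=1$. This is consistent with the universality results of [2, 3].

**The optimizer.** Our results do not cover coordinatewise methods such as Adam on the first layer, convolutional first layers, or several epochs over a large data set.

## 4 Conclusion

For Gaussian multi-index models, SQ lower bounds hold for unmodified SGD when the first layer and its optimizer state span at most a $1-\delta$ fraction of the input dimensions. The sampling noise of SGD suffices, and no condition on the trajectory is needed. The main remaining case is a first layer wider than the input, where a proof must use specific properties of the later layers. The exact dependence on the width and the case of coordinatewise optimizers also remain open.

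## A Proofs of Section 2

We use a standard property of Hermite expansions. Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $Q$. Let $F_j$ and $F'_l$ be Hermite components of degrees $j$ and $l$. Then
$$\big|\mathbb E\,F_j(z)F'_l(z')\big|\le\mathbf 1\{j=l\}\,\|Q\|^j\,\|F_j\|_{L^2}\|F'_l\|_{L^2}.\tag{8}$$
Indeed, different degrees are orthogonal, and for $j=l$ the two coefficient tensors are paired through $Q^{\otimes j}$.

**Proof of Lemma 2.3.** Let $Y_j$ be the degree-$j$ component of $\mathbb E[y\mid z]$, for $j\ge1$. Its coefficients are $\mathrm{Cov}(y,\mathbb E[h_\alpha(z)\mid y])$, so $\|Y_j\|_{L^2}^2\le\lambda_j^2\mathrm{Var}(y)$. By (8),
$$\mathrm{Var}\big(\mathbb E[y\mid\Pi_tx]\big)\le\sum_{j\ge1}\|\Pi_tU\|^{2j}\|Y_j\|_{L^2}^2\le\psi(\mathrm{ov}_t)\mathrm{Var}(y).$$
The conditional mean is the best predictor, which proves the claim. ∎

**Proof of Lemma 2.5.** By polar decomposition, the last $d'$ rows of $U$ and $U'$ are $FS$ and $F'S'$, with $F,F'\in\mathrm{St}(d',r)$. This gives the formula for $Q$, with $H=F^T\Gamma F'$ and $\Gamma$ viewed as an element of $O(d')$.

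Put $\sigma=\|H\|\le1$. For unit vectors $v,v'$,
$$v^TQv'\le|Av||A'v'|+\sigma|Sv||S'v'|\le\big(|Av|^2+\sigma|Sv|^2\big)^{1/2}\big(|A'v'|^2+\sigma|S'v'|^2\big)^{1/2}.$$
Since $|Av|^2+|Sv|^2=1$, and likewise for $v'$, each bracket is at most $a+(1-a)\sigma$.

For the moment bound, let $G_1$ and $G_2$ be independent standard Gaussian matrices of sizes $r\times r$ and $(d'-r)\times r$. Then $H$ has the law of $G_1(G_1^TG_1+G_2^TG_2)^{-1/2}$. In this representation,
$$(1-\|H\|^2)^{-1}=1+\max_{v\ne0}\frac{|G_1v|^2}{|G_2v|^2}\le1+\|G_1\|^2\|G_2^\dagger\|^2 .$$

By [12, Proposition 10.4], an $r\times(r+p)$ standard Gaussian matrix $G$ with $p\ge4$ satisfies
$$\mathbb P\Big(\|G^\dagger\|\ge\frac{e\sqrt{r+p}}{p+1}\,u\Big)\le u^{-(p+1)}\qquad(u\ge1).$$
Apply this to $G_2^T$, with $p=d'-2r\ge d'/2$. The variable $Y=\max\{1,\,d'\|G_2^\dagger\|^2/30\}$ then satisfies $\mathbb P(Y>u)\le u^{-d'/4}$ for $u\ge1$. Hence $\mathbb EY^{d'/240}\le2$.

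Gaussian concentration gives $\|G_1\|\le2\sqrt r+\zeta$, where $\zeta\ge0$ and $\mathbb P(\zeta>u)\le e^{-u^2/2}$. Hence $\mathbb Ee^{\|G_1\|^2/8}\le e^r\,\mathbb Ee^{\zeta^2/4}\le2e^r$. Finally,
$$(1-\|H\|^2)^{-d'/240}\le Y^{d'/240}\big(1+30\|G_1\|^2/d'\big)^{d'/240}\le Y^{d'/240}e^{\|G_1\|^2/8},$$
and the last two factors are independent. ∎

**Proof of Lemma 2.6.** The densities of $\gamma_U$ and $\gamma_{U'}$ have inner product $e^{\theta v^TU^TU'v}$ in $L^2(\gamma)$. This proves the first claim.

Suppose first that $y$ takes finitely many values. Then $P_U$ has the bounded density $\Lambda(U^Tx,y)$ with respect to $P_0$, where $\Lambda(z,y)=\mathbb P(y\mid z)/\mathbb P(y)$. The Hermite coefficients of $\Lambda(\cdot,y)$ are $\mathbb E[h_\alpha(z)\mid y]$. Applying (8) for each $y$ gives
$$\mathbb E_{P_0}\big[\Lambda(U^Tx,y)\Lambda(U'^Tx,y)\big]\le1+\psi(\|U^TU'\|).$$
Expanding the square proves the second claim in this case.

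For a general label, take increasing finite partitions that generate the $\sigma$-field of the label space. Replacing $y$ by its cell can only decrease each $\lambda_j$. If the claimed upper bound is finite, the corresponding mixture densities form a martingale whose second moments obey that bound. Its $L^2$ limit is the density of the original mixture, and it obeys the same bound. ∎

## B Proof of Corollary 3.2

Add zero rows so that $m=\lfloor(1-\delta)d\rfloor\ge d/3$. Then $\varepsilon=1-s\ge\delta/2$, so $q\varepsilon\ge1$. Also $q\ge4$. We first show that $\psi(s)\le5e^{-q\varepsilon}$ for both targets.

For the product of signs, $\Lambda(z,y)=1+y\prod_i\mathrm{sign}(z_i)$. The second term has norm one and no Hermite component of degree below $q$. Hence $\psi(s)\le s^q\le e^{-q\varepsilon}$.

For the periodic neuron, replace the label by the phase $\sqrt q\,z\bmod2\pi$. This can only increase the $\lambda_j$. Let $\pi_j$ be the density of the signed measure $\mathbb E[h_j(z);\ \text{phase}\in\cdot\,]$ with respect to the uniform law on the circle. Its $l$-th Fourier coefficient has squared modulus $e^{-ql^2}(ql^2)^j/j!$. In particular,
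$$\pi_0\ge1-2\sum_{l\ge1}e^{-ql^2/2}\ge\tfrac12 .$$
For $j\ge1$, Parseval's identity gives
$$\lambda_j^2\le\int\frac{\pi_j^2}{\pi_0}\le4\sum_{l\ge1}e^{-ql^2}\frac{(ql^2)^j}{j!}.$$
Summing against $s^j$ yields $\psi(s)\le4\sum_{l\ge1}e^{-q\varepsilon l^2}\le5e^{-q\varepsilon}$.

In Theorem 3.1 we have $D\ge10^{-7}\delta^4d/48$. Choose $c=c(\delta)$ such that $cd\log(48/\delta)\le D$. For large $d$, both targets have $r\le cd$, so the condition on $r$ holds. Moreover $e^D\ge e^{cd}$, and $D/\psi(s)\ge e^{\delta q/2}$ once $D\ge5$. Theorem 3.1 and Lemma 2.3 give the result. ∎

## C Proof of Lemma 3.4

We may assume that $y$ takes finitely many values. Indeed, replacing $y$ by its cell in a finite partition preserves $\lambda_1=\dots=\lambda_{k-1}=0$, and our constants do not depend on the partition. Both quantities in the lemma converge along increasing generating partitions, by martingale convergence.

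Take $V=V_\circ$, and fix $U$ with $V_\circ^TU=A$. For large $C_0$ we have $a\le1/2$ and $d'\ge d/2$. Write $\mathbb E_0$ for expectation under $P_0$.

**A projection bound.** Let $F(z,y)$ have Hermite components $F_j$ in $z$. Suppose that $F_j=0$ for $j<l$, where $1\le l\le k$, and that $\mathbb E_0F_j^2\le Cj^r$. We claim
$$\mathbb E_0\big(\mathbb E_0[F\mid o]\big)^2\le Ca^l.\tag{9}$$
Under $P_0$, conditioning on $o$ averages $x$ over $\mathcal G$. With $Q=U^T\Gamma U$, inequality (8) therefore bounds the left side by
$$C\,\mathbb E\sum_{j\ge l}j^r\|Q\|^j\le C\,\mathbb E\big[\|Q\|^l(1-\|Q\|)^{-r-1}\big].$$
Lemma 2.5 gives $\|Q\|\le a+\|H\|$ and $1-\|Q\|\ge(1-\|H\|^2)/4$. It also gives $\mathbb Ee^{d'\|H\|^2/240}\le4e^r$, so that $\mathbb E\|H\|^{2l}\le Cd^{-l}\le Ca^{2l}$. For large $d$ it gives $\mathbb E(1-\|H\|^2)^{-2r-2}\le4e^r$. Cauchy–Schwarz now proves (9).

**The relative entropy.** The density of $o$ with respect to $\mathsf K^0$ is $L=\mathbb E_0[\Lambda\mid o]$. Apply (9) to $F=\Lambda-1$ with $l=k$:
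$$\mathrm{KL}\big(\mathrm{Law}(o)\,\|\,\mathsf K^0\big)\le\mathbb E_0(L-1)^2\le Ca^k.\tag{10}$$

**The conditional mean.** Put $z^\perp=\rho b=z-A^Tg$. By symmetry, $\mathbb E_0[z^\perp\mid o]=0$. Bayes' rule gives
$$L\,\mathbb E[z^\perp\mid o]=\mathbb E_0\big[z(\Lambda-1)\mid o\big]-(L-1)A^Tg.\tag{11}$$
The Hermite recurrence is
$$z_ih_\alpha=\sqrt{\alpha_i+1}\,h_{\alpha+e_i}+\sqrt{\alpha_i}\,h_{\alpha-e_i}.$$
It shows that $z_i(\Lambda-1)$ has no component of degree below $k-1$. With the convention $\lambda_0=0$, its degree-$j$ component has squared norm at most $2j\lambda_{j-1}^2+2(j+1)\lambda_{j+1}^2\le Cj^r$. By (9), the first term on the right of (11) has squared $L^2(P_0)$ norm at most $Ca^{k-1}$.

Let $\mathcal B=\{L<1/2\}\cup\{|A^Tg|^2>1/a\}$, an event determined by $o$. From (10) and (11),
$$\mathbb E\big[|\mathbb E[z^\perp\mid o]|^2;\ \mathcal B^c\big]\le2\,\mathbb E_0\big[|L\,\mathbb E[z^\perp\mid o]|^2;\ \mathcal B^c\big]\le Ca^{k-1}.$$

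Both $A^Tg$ and $z^\perp$ are centered Gaussian vectors in $\mathbb R^r$ with covariance at most $I$. Hence
$$\mathbb P(\mathcal B)\le4\,\mathbb E_0(L-1)^2+a^k\,\mathbb E|A^Tg|^{2k}\le Ca^k .$$
The inequalities of Jensen and Hölder then give
$$\mathbb E\big[|\mathbb E[z^\perp\mid o]|^2;\ \mathcal B\big]\le\big(\mathbb E|z^\perp|^{2k}\big)^{1/k}\,\mathbb P(\mathcal B)^{(k-1)/k}\le Ca^{k-1}.$$

Finally, $b=z^\perp/\rho$ has norm at most one, and $\rho$ is part of $o$. The variable $\rho^2$ is chi-squared with $d'\ge d/2$ degrees of freedom. Therefore
$$\mathbb E\big|\mathbb E[b\mid o]\big|^2\le\frac4d\,\mathbb E\big|\mathbb E[z^\perp\mid o]\big|^2+\mathbb P(\rho^2<d/4)\le\frac{Ca^{k-1}}d .\qquad∎$$
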